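# A RESTARTED MODIFIED SECANT CONJUGATE GRADIENT METHOD WITH SHARP COMPLEXITY $\varepsilon^{-5/3}$ FOR LIPSCHITZ HESSIANS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the global convergence theorem of Abdollahi and Fatemi for their modified secant conjugate gradient method. First, we show that a descent safeguard makes both of their restrictions on the secant parameter unnecessary. We then determine the worst-case order of the periodically restarted method. Let the objective be bounded below, possibly nonconvex, with Lipschitz gradient and Hessian, and let each Hessian have at most $q$ distinct eigenvalues, as always holds in $q$ variables. Suppose that the secant parameter is bounded, the truncation is nonpositive, each strong Wolfe step receives one secant correction, and the restart period is fixed and at least $3^q(q+1)^2$. Then the gradient norm falls to $\varepsilon$ within $O(\varepsilon^{-5/3})$ iterations, with a constant polynomial in the period. An example in three variables shows that this order is attained.

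**Mathematics Subject Classification.** 90C26, 90C30, 65Y20.

**Keywords.** Conjugate gradient method, modified secant condition, restart, worst-case complexity, Lanczos recurrence.

## 1. INTRODUCTION

We are concerned with the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is smooth and need not be convex. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A conjugate gradient method has the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0. \tag{1.1}$$
We require the step lengths to satisfy the strong Wolfe conditions
$$f_{k+1}\le f_k+c_1\alpha_kg_k^Td_k, \tag{1.2}$$
$$|g_{k+1}^Td_k|\le-c_2g_k^Td_k, \tag{1.3}$$
with $0<c_1<c_2<1$. The parameters of Fletcher–Reeves, Hestenes–Stiefel, Dai–Liao [7] and Hager–Zhang [10] are
$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{HS}=\frac{g_{k+1}^Ty_k}{y_k^Td_k},$$
$$\beta_k^{DL}=\beta_k^{HS}-t\frac{g_{k+1}^Ts_k}{y_k^Td_k},\qquad \beta_k^{HZ}=\beta_k^{HS}-2\frac{\|y_k\|^2g_{k+1}^Td_k}{(y_k^Td_k)^2}.$$

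Abdollahi and Fatemi [1] derived a parameter of this family that also uses function values. Their main result, like those of [8, 10], is that a truncated version of the method satisfies $\liminf\|g_k\|=0$. It gives no estimate of
$$k_\varepsilon=\min\{k:\|g_k\|\le\varepsilon\}.$$

Restarted conjugate gradient methods converge $n$-step quadratically near a nondegenerate minimizer [6]. The published global bounds known to us for nonconvex functions, however, are no better than the $O(\varepsilon^{-2})$ of steepest descent; see [5, 12, 15]. Chan–Renous-Legoubin and Royer [5] point out that it is unclear whether conjugate gradient methods can do better. When the Hessian is Lipschitz, momentum methods need $O(\varepsilon^{-7/4})$ iterations [13, 14]. That order is optimal among deterministic first-order methods if the dimension is unrestricted [20].

Our contributions are the following.

- We remove both restrictions on the secant parameter $\rho_k$ from [1, Thm. 5.1], using a descent safeguard that is inactive under those restrictions (Theorem 4.2).
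- Let $L\ge1$ and $M$ be Lipschitz constants of the gradient and Hessian, and let $\Delta=f_0-\inf f$. Suppose each Hessian has at most $q$ distinct eigenvalues and the method is restarted after $K\ge3^q(q+1)^2$ steps. For bounded $\rho_k$, nonpositive truncation and secant-corrected Wolfe steps, we prove
$$k_\varepsilon\le K+CK^{10/3}\,\Delta\,(LM)^{1/3}\varepsilon^{-5/3}$$
(Theorem 5.5). This is the main result. The formula for $\beta_k$ is unchanged, the bound concerns the iterates themselves, and the method does not use $L$ or $M$.
- For fixed $K$, the dependence on $\Delta,L,M,\varepsilon$ is sharp already in three variables (Theorem 6.1).

Section 2 recalls the method, and Section 3 gives two preliminary estimates. Sections 4 and 5 treat global convergence and complexity. Section 6 contains the worst-case example.

## 2. A BRIEF REVIEW

The modified secant vector used in [1] is
$$z_k=y_k+\rho_k\frac{\theta_k}{s_k^Tu_k}u_k,\qquad \theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k .$$
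As in the nonconvex analysis and the experiments of [1], we take $u_k\in\{s_k,y_k\}$. For a scalar $t_k$, put
$$w_k=t_k^2(z_k^Ts_k)z_k+(y_k^Ts_k)y_k,\qquad \lambda_k=\min\Big\{1,\frac{w_k^Ts_k}{(z_k^Ts_k)\|s_k\|^2}\Big\},$$
with $\lambda_k=1$ if $z_k^Ts_k=0$. Formula (3.12) of [1] can then be written as
$$\beta_k=\frac{g_{k+1}^Tw_k}{w_k^Td_k}-\frac{t_k(z_k^Ts_k)\,g_{k+1}^Ts_k}{w_k^Td_k}-\frac{\|w_k-\lambda_k(z_k^Ts_k)s_k\|^2}{4\gamma_2(w_k^Td_k)^2}\,g_{k+1}^Td_k, \tag{2.1}$$
where $\gamma_2>0$. By (1.3), $w_k^Ts_k\ge(y_k^Ts_k)^2>0$, so (2.1) is defined for all real $\rho_k$ and $t_k$.

Theorem 5.1 of [1] concerns $\beta_k^N=\max\{\beta_k,\chi_k\}$, with a particular bounded sequence $t_k$ and a descent-preserving truncation for which $|\chi_k|\|d_k\|$ is bounded. It assumes that the level set $\mathcal L=\{x:f(x)\le f_0\}$ is bounded, that $\nabla f$ is Lipschitz on it, and that
$$0\le\rho_k<\min\Big\{\frac{1-c_2}{3(1+c_2-2c_1)},\ \mathrm{const}\cdot y_k^Ts_k\Big\}. \tag{2.2}$$
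Its conclusion is $\liminf\|g_k\|=0$.

Our complexity proof draws on two earlier lines of work. As in the analysis of restarted momentum methods [13, 14], we argue that between restarts either $f$ decreases substantially or the iterates stay where $f$ is almost quadratic. In the second case we treat the nonlinearity as a perturbation of the Lanczos recurrence. Paige [16] analyzed such recurrences for rounding errors, and Greenbaum [9] showed that they behave like exact recurrences for a matrix with clustered eigenvalues. Our perturbations include a nonsymmetric part that is too large in norm to be treated as a rounding error, so we prove the version we need in Lemma 5.3.

## 3. ESTIMATES FOR $\beta_k$ AND $\alpha_k$

**Lemma 3.1.** *Let $y_k^Td_k>0$ and $\omega_k=\rho_k\theta_k/(y_k^Ts_k)$. There is a number $\kappa_k$ such that*
$$|\beta_k-\beta_k^{HS}|\le|\kappa_k|\frac{\|g_{k+1}\|\|y_k\|}{y_k^Td_k}+\frac{|g_{k+1}^Ts_k|}{2y_k^Td_k}+\frac{(1+|\kappa_k|)^2\|y_k\|^2|g_{k+1}^Td_k|}{4\gamma_2(y_k^Td_k)^2}. \tag{3.1}$$
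*Always $|\kappa_k|\le2+|t_k|/2$. If $|\omega_k|\le1/2$, then also $|\kappa_k|\le2|\omega_k|$.*

*Proof.* We omit the index $k$. Let $y_\perp$ be the component of $y$ orthogonal to $d$. Substituting the definition of $z$ gives
$$\frac{w}{w^Td}=\frac{y-\kappa y_\perp}{y^Td},$$
where $\kappa=0$ if $u=y$, while for $u=s$
$$\kappa=\frac{t^2\omega(1+\omega)}{1+t^2(1+\omega)^2}=1-\frac{1+t^2(1+\omega)}{1+t^2(1+\omega)^2}.$$
These two expressions give the two bounds on $\kappa$.

The number $\lambda z^Ts$ lies between $0$ and $w^Ts/\|s\|^2$, whatever the sign of $z^Ts$. Hence $\|w-\lambda(z^Ts)s\|\le\|w\|$. Finally,
$$w^Ts=t^2(z^Ts)^2+(y^Ts)^2\ge2|t\,z^Ts|\,y^Ts.$$
Inserting these facts in (2.1) proves (3.1). $\square$

For the complexity bound we shall require
$$|g_{k+1}^Ts_k|\le c_3M\|s_k\|^3. \tag{3.2}$$
Exact steps satisfy (3.2). It can also be obtained from any strong Wolfe search, without knowing $M$, by one secant correction of the kind used by Andrei [2].

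**Lemma 3.2.** *Let $c_1<1/2$, let $\nabla^2f$ be $M$-Lipschitz, and let $\hat\alpha$ satisfy (1.2) and (1.3) along a descent direction $d_k$. Put*
$$\tilde\alpha=\hat\alpha\,\frac{-g_k^Td_k}{(\nabla f(x_k+\hat\alpha d_k)-g_k)^Td_k}.$$
*Take $\alpha_k=\tilde\alpha$ if it satisfies (1.2) and (1.3), and $\alpha_k=\hat\alpha$ otherwise. Then (3.2) holds with $c_3=2(1-c_2)^{-2}/\min\{c_2,1-2c_1\}$.*

*Proof.* Let $\psi(r)=f(x_k+rd_k/\|d_k\|)$ and $\sigma=-\psi'(0)$. Put $\hat r=\hat\alpha\|d_k\|$, $\tilde r=\tilde\alpha\|d_k\|$ and $\bar r=\hat r/(1-c_2)$. By (1.3), $\hat r/2\le\tilde r\le\bar r$.

The secant slope $\sigma/\tilde r$ is a value of $\psi''$ on $[0,\hat r]$. Thus $|\psi''-\sigma/\tilde r|\le M\bar r$ on $[0,\bar r]$, and
$$|\psi'(\tilde r)|\le M\bar r\tilde r,\qquad \psi(\tilde r)-\psi(0)\le-\tfrac12(\sigma-M\bar r\tilde r)\tilde r .$$
If $\tilde\alpha$ is accepted, the first inequality gives (3.2). If it is rejected, the two inequalities force $M\bar r^2>\min\{c_2,1-2c_1\}\sigma$. Then (3.2) follows from $|\psi'(\hat r)|\le\sigma$. $\square$

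## 4. GLOBAL CONVERGENCE FOR GENERAL FUNCTIONS

**Algorithm 4.1.** Restarted modified secant conjugate gradient method.

- **Step 1.** Choose $x_0$, the constants $c_1,c_2,\gamma_2$, a number $c_0\in(0,1/2]$ and a period $K\in\{2,3,\dots,\infty\}$. Set $d_0=-g_0$ and $k=0$.
- **Step 2.** Stop if $g_k=0$.
- **Step 3.** Find $\alpha_k$ satisfying (1.2) and (1.3), and set $x_{k+1}=x_k+\alpha_kd_k$.
- **Step 4.** Choose $\rho_k,t_k,\chi_k$ and $u_k\in\{s_k,y_k\}$. Compute (2.1) and set $d_{k+1}=-g_{k+1}+\max\{\beta_k,\chi_k\}d_k$.
- **Step 5.** Replace $d_{k+1}$ by $-g_{k+1}$ if $g_{k+1}^Td_{k+1}>-c_0\|g_{k+1}\|^2$, or if the current cycle contains $K$ steps.
- **Step 6.** Increase $k$ by one and return to Step 2.

Here a *cycle* begins at each index with $d_k=-g_k$ and lasts until the next such index.

**Theorem 4.2.** *Let $f$ be continuously differentiable and bounded below, with $\nabla f$ Lipschitz on $\mathcal L$. Let the $\rho_k$ be arbitrary real numbers. Suppose that either*

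*(a) $K<\infty$, or*

*(b) $\mathcal L$, $\{t_k\}$ and $\{|\chi_k|\|d_k\|\}$ are bounded.*

*Then Algorithm 4.1 stops at a stationary point or satisfies $\liminf\|g_k\|=0$.*

*Proof.* Suppose $\|g_k\|\ge\varepsilon>0$ for all $k$, and let $L$ be the Lipschitz constant. By (1.3),
$$L\alpha_k\|d_k\|^2\ge y_k^Td_k\ge(1-c_2)|g_k^Td_k|\ge(1-c_2)c_0\varepsilon^2. \tag{4.1}$$
With (1.2), this gives $\sum(g_k^Td_k)^2/\|d_k\|^2<\infty$. In case (a), infinitely many terms equal $\|g_k\|^2$, a contradiction.

In case (b) we follow the argument of [8, 10]. The convergent series gives $\|d_k\|\to\infty$. The gradients and steps are bounded, so Lemma 3.1, (1.3) and (4.1) give $|\beta_k|\le C\|s_k\|$ for some $C$.

The directions produced by a restart, a truncation or a negative parameter are uniformly bounded. Hence, for all large $k$, we have $\beta_k>0$ and $d_{k+1}+g_{k+1}=\beta_kd_k$. It follows that
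$$\frac{d_{k+1}}{\|d_{k+1}\|}-\frac{d_k}{\|d_k\|}\to0,\qquad \|d_{k+1}\|\le2C\|s_k\|\|d_k\|\quad\text{for large }k.$$
Fix an integer $J\ge8C\operatorname{diam}\mathcal L$. For large $k$, the steps $s_k,\dots,s_{k+J-1}$ point in almost the same direction, so their lengths sum to at most $2\operatorname{diam}\mathcal L$. The arithmetic–geometric mean inequality gives $\|d_{k+J}\|\le2^{-J}\|d_k\|$. This contradicts $\|d_k\|\to\infty$. $\square$

**Remark 4.3.** Under the hypotheses of [1, Thm. 5.1], sufficient descent holds automatically. Step 5 is then inactive for $K=\infty$ and small $c_0$, so case (b) contains that theorem. It also covers the constant values $\rho_k=0.7$ and $0.8$ recommended in [1], which (2.2) excludes when $y_k^Ts_k\to0$.

## 5. COMPLEXITY FOR FUNCTIONS WITH LIPSCHITZ HESSIAN

**Assumption 5.1.** The function $f$ is bounded below. On $\mathbb R^n$, its gradient is $L$-Lipschitz with $L\ge1$, and its Hessian is $M$-Lipschitz with $M>0$. In Algorithm 4.1, $K<\infty$, $c_1<1/2$, $|\rho_k|\le\bar\rho$, $\chi_k\le0$, and the steps satisfy (3.2).

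In this section, constants and the symbol $\lesssim$ depend only on $c_1,c_2,c_3,\gamma_2,\bar\rho$.

Consider one complete cycle, relabelled as $x_0,\dots,x_m$, where $m\le K$. Define
$$H_0=\nabla^2f(x_0),\quad \delta_k=\alpha_k\|g_k\|^2,\quad P_k=\frac{s_k}{\delta_k}=\frac{d_k}{\|g_k\|^2},\quad Y_k=\frac{y_k}{\delta_k},\quad \pi_k=\frac{\beta_k}{\beta_k^{FR}}.$$
Terms with index $-1$ are to be omitted. For $D>0$, put
$$W=\frac{2K}{\varepsilon},\qquad\zeta=MDW^3,\qquad\nu=\zeta LD,\qquad\tau=\frac{\nu D}{\varepsilon^2}=\frac{8K^3LMD^3}{\varepsilon^5}. \tag{5.1}$$

**Lemma 5.2.** *Under Assumption 5.1, there is a constant $\tau_0>0$ with the following property. Suppose that $\|g_k\|>\varepsilon$ for $0\le k\le m$, that $f_0-f_m\le c_1D/2$, and that $\tau\le\tau_0/K$. Then $m=K$ and $\sum_{k<K}\delta_k\le D$. Moreover, for $0\le k\le K-2$,*
$$|g_{k+1}^Tg_k|\lesssim\nu\delta_k,\qquad|\pi_k-1|\lesssim\frac{\nu\delta_k}{\|g_{k+1}\|^2}\le\tau, \tag{5.2}$$
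$$\Big\|H_0\frac{g_k}{\|g_k\|}-\|g_k\|(\pi_{k-1}Y_{k-1}-Y_k)\Big\|\lesssim\nu. \tag{5.3}$$

*Proof.* By (1.2) and (1.3), the first step satisfies $D\ge\delta_0\ge(1-c_2)\varepsilon^2/L$. Therefore
$$\zeta D=\nu/L\lesssim\tau. \tag{5.4}$$
Put $\eta_k=g_{k+1}^TP_k$ and $a_k=y_k^TP_k$. Let $k<m$, and assume inductively that for all $i<k$
$$P_{i+1}=\pi_iP_i-\frac{g_{i+1}}{\|g_{i+1}\|^2},\quad|\pi_i-1|\le\frac1{10K},\quad|\eta_i|\le\frac1{20},\quad\|g_i\|^2\le4L\delta_i. \tag{5.5}$$
Only these numerical bounds are carried through the induction, so the constants below do not grow with $k$.

*Basic bounds.* For $j\le k$, (5.5) gives $\|P_j\|\le W$ and $-g_j^TP_j=1-\pi_{j-1}\eta_{j-1}\ge3/4$. By (1.2), $\sum_{j\le k}\delta_j\le D$. Hence $x_0,\dots,x_{k+1}$ lie within $DW$ of $x_0$, and for $i,j\le k$,
$$\|Y_j-H_0P_j\|\le\zeta/W,\qquad|Y_j^TP_i-P_j^TH_0P_i|\le\zeta. \tag{5.6}$$
Condition (3.2) gives $|\eta_j|\le c_3\zeta\delta_j$. Since $a_j=1+\eta_j-\pi_{j-1}\eta_{j-1}$, we have $|a_j-1|\lesssim\zeta D$. For small $\tau_0$, it follows that $|\eta_k|\le1/20$ and $|a_j-1|\le1/8$.

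The error bound for the trapezoidal rule gives $|\theta_j|\le M\|s_j\|^3/2$. As $y_j^Ts_j=a_j\delta_j$, we get $|\omega_j|\lesssim\zeta\delta_j$. Since $y_j^Td_j=a_j\|g_j\|^2$, Lemma 3.1 yields
$$\frac{|\beta_j-\beta_j^{HS}|}{\beta_j^{FR}}\lesssim\zeta\delta_j\Big(1+\frac{\|g_j\|^2+\delta_j}{\|g_{j+1}\|^2}\Big),\qquad j\le k. \tag{5.7}$$

*Conjugacy.* For $k\ge1$, use (5.7), the last bound in (5.5) and $L\ge1$ to obtain
$$|Y_{k-1}^TP_k|=\frac{a_{k-1}|\beta_{k-1}-\beta_{k-1}^{HS}|}{\delta_{k-1}\beta_{k-1}^{FR}}\lesssim\zeta+\frac{\nu}{\|g_k\|^2}. \tag{5.8}$$
By (5.6), the same bound holds for $|P_{k-1}^TH_0P_k|$ and $|Y_k^TP_{k-1}|$.

*Size of the gradient.* Evaluate the quadratic form of $H_0$ at $g_k/\|g_k\|^2=\pi_{k-1}P_{k-1}-P_k$. By (5.6) and (5.8),
$$\frac{L}{\|g_k\|^2}\ge\frac{a_k}{\delta_k}+\frac{\pi_{k-1}^2a_{k-1}}{\delta_{k-1}}-C\Big(\zeta+\frac{\nu}{\|g_k\|^2}\Big).$$
For small $\tau_0$, (5.4) gives $C\nu\le L$ and $C\zeta\le1/(4\delta_k)$. Consequently
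$$\|g_k\|^2\le4L\min\{\delta_{k-1},\delta_k\}. \tag{5.9}$$

*Orthogonality.* The recurrence in (5.5) also gives
$$\pi_{k-1}\delta_kY_k^TP_{k-1}=a_k-1+\frac{g_{k+1}^Tg_k}{\|g_k\|^2}.$$
By (5.8) and (5.9),
$$|g_{k+1}^Tg_k|\lesssim\zeta D\|g_k\|^2+\nu\delta_k\lesssim\nu\delta_k.$$
Now $\beta_k^{HS}/\beta_k^{FR}=(1-g_{k+1}^Tg_k/\|g_{k+1}\|^2)/a_k$. Together with (5.7) and (5.9), this gives
$$|\pi_k-1|\lesssim\zeta D+\frac{\nu\delta_k}{\|g_{k+1}\|^2}\lesssim\tau. \tag{5.10}$$

*Completion of the induction.* For small $\tau_0$, we have $|\pi_k-1|\le1/(10K)$. In particular $\beta_k>0$, so there is no truncation. The descent test in Step 5 does not cause a restart, since $1-\pi_k\eta_k\ge3/4$. Unless $k+1=K$, the cycle therefore continues and (5.5) holds for $i=k$. This proves $m=K$.

For $k\le K-2$, (5.9) at index $k+1$ gives $\zeta D\le4\nu\delta_k/\|g_{k+1}\|^2$. Thus (5.10) implies the second part of (5.2). Finally, by (5.5) and (5.6), the left side of (5.3) is at most $3\zeta\|g_k\|/W\lesssim\zeta\|g_k\|^2\lesssim\nu$. $\square$

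The next lemma is purely algebraic. The triangular splitting of the Gram matrix and the contraction $S$ in its proof are due to Paige [16, 17]. Stacking the powers of $S$ is the standard isometric model of a contraction [19].

**Lemma 5.3.** *There is an absolute constant $\xi_0>0$ with the following property. Let $H$ be symmetric with at most $q$ distinct eigenvalues, and let $v_0,\dots,v_{K-1}$ be unit vectors. Let $T$ be a symmetric positive definite tridiagonal matrix indexed by $0,\dots,K-1$, with $b_j=T_{j,j+1}$. Let $\gamma>0$ and $0<\xi\le\xi_0K^{-3}$. Suppose that, for $0\le j\le K-2$,*
$$\|Hv_j-\pi_{j-1}b_{j-1}v_{j-1}-T_{jj}v_j-b_jv_{j+1}\|\le\xi\gamma, \tag{5.11}$$
$$|b_jv_j^Tv_{j+1}|\le\xi\gamma,\qquad|\pi_j-1|\le\xi. \tag{5.12}$$
*Suppose also that the matrix $E$, with entries $E_{j+1,j}=(\pi_j-1)b_j$ and zeros elsewhere, satisfies*
$$\|Ex\|\le\xi\big(\sqrt{\gamma\,x^TTx}+\gamma\|x\|\big)\qquad(x\in\mathbb R^K). \tag{5.13}$$
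*Then, for each $\mu\ge\gamma$, all but at most $q$ eigenvalues $\sigma$ of $T$ satisfy*
$$\operatorname{dist}(\sigma,\operatorname{spec}H)\le\tfrac18\sqrt{\gamma/\mu}\,(\sigma+\mu). \tag{5.14}$$

*Proof.* Constants in this proof are absolute. Put
$$\|x\|_\mu=\|Tx\|+\mu\|x\|,\qquad \xi_\mu=\xi\sqrt{\gamma/\mu},\qquad \mathcal X=\{x\in\mathbb R^K:x_{K-1}=0\}.$$
Every upper triangular matrix maps $\mathcal X$ into itself. Since $2\sqrt{\mu\,x^TTx}\le\|x\|_\mu$, we have
$$\|Ex\|\le2\xi_\mu\|x\|_\mu,\qquad\xi\gamma\|x\|\le\xi_\mu\|x\|_\mu. \tag{5.15}$$

*An almost commuting matrix.* Let $Q=[v_0,\dots,v_{K-1}]$, $G=Q^TQ$ and $A=T+E$. Then (5.11) gives
$$\|(HQ-QA^T)x\|\le\sqrt K\,\xi\gamma\|x\|\qquad(x\in\mathcal X). \tag{5.16}$$
Let $R$ be the upper triangular part of $G$, including its unit diagonal. Since $R+R^T=I+G\succeq I$, we have $\|R^{-1}\|\le2$.

Consider $Z=RA^T-AR$. In a column $j\le K-2$, its entries are as follows.

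- For $i<j$, $Z_{ij}=(GA^T-AG)_{ij}$. This has modulus at most $2\xi\gamma$, by (5.11) and the symmetry of $H$.
- The diagonal entry $Z_{jj}=b_jG_{j,j+1}-\pi_{j-1}b_{j-1}G_{j-1,j}$ has modulus at most $3\xi\gamma$, by (5.12).
- We have $Z_{j+1,j}=-E_{j+1,j}$, and all lower entries vanish.

Hence $\|(Z+E)x\|\le3K\xi\gamma\|x\|$ on $\mathcal X$.

Define a diagonal matrix $N$ by $N_{00}=1$ and $N_{j+1,j+1}=N_{jj}/\pi_j$. Then $A^TN=NA$ and $\|N^{\pm1}-I\|\lesssim K\xi$. Also $\|ENx\|\le2\|Ex\|$, because each row of $E$ has at most one nonzero entry.

Set $B=(RN)^{-1}$, so that $\|B\|\le4$. From $RNA-ARN=ZN$ we obtain
$$TB-BT=BZNB-EB+BE.$$
For $x\in\mathcal X$, (5.15) now gives
$$\|(TB-BT)x\|\lesssim K\xi_\mu(\|x\|_\mu+\|Bx\|_\mu).$$
But $\|Bx\|_\mu\le4\|x\|_\mu+\|(TB-BT)x\|$, and $K\xi_\mu$ is small. Therefore
$$\|(TB-BT)x\|\lesssim K\xi_\mu\|x\|_\mu,\qquad\|Bx\|_\mu\lesssim\|x\|_\mu\qquad(x\in\mathcal X). \tag{5.17}$$

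Let $V_0=QR^{-1}=QNB$. Then
$$HV_0-V_0T=(HQ-QA^T)NB+QN(TB-BT)+QNEB.$$
Using $\|Q\|\le\sqrt K$ and (5.15)–(5.17), we get
$$\|(HV_0-V_0T)x\|\lesssim K^{3/2}\xi_\mu\|x\|_\mu\qquad(x\in\mathcal X). \tag{5.18}$$

*An almost isometric embedding.* The matrix $S=I-R^{-1}$ is strictly upper triangular, and
$$I-S^TS=R^{-T}(R+R^T-I)R^{-1}=V_0^TV_0.$$
Thus $\|S\|\le1$ and $\|V_0\|\le1$. Since $S^K=0$, telescoping gives $\sum_{j<K}\|V_0S^jx\|^2=\|x\|^2$.

Put $\tilde S=I-B$ and
$$Vx=(V_0x,\ V_0\tilde Sx,\ \dots,\ V_0\tilde S^{K-1}x).$$
We have $\|\tilde S-S\|\lesssim K\xi$. Hence $\|\tilde S^j\|\le2$ and $\|\tilde S^j-S^j\|\lesssim K^2\xi$ for $j\le K$. For small $\xi_0$, it follows that
$$\|Vx\|\ge\|x\|/2\qquad(x\in\mathbb R^K). \tag{5.19}$$

By (5.17), $\|\tilde Sx\|_\mu\le(1+CK\xi)\|x\|_\mu$ on $\mathcal X$. So $\|\tilde S^jx\|_\mu\le2\|x\|_\mu$ there for $j\le K$. Let $\mathbf H=\operatorname{diag}(H,\dots,H)$, with $K$ blocks. Combining (5.17) and (5.18) with
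$$T\tilde S^j-\tilde S^jT=\sum_{i<j}\tilde S^i(BT-TB)\tilde S^{j-1-i},$$
we obtain
$$\|(\mathbf HV-VT)x\|\lesssim K^{5/2}\xi_\mu\|x\|_\mu\qquad(x\in\mathcal X). \tag{5.20}$$

*Counting the exceptional eigenvalues.* Let $x^*$ minimize $\|\cdot\|_\mu$ among vectors with last coordinate $1$, and put $v^*=(\mathbf HV-VT)x^*$. For any $x$, the vector $x-x_{K-1}x^*$ lies in $\mathcal X$ and has $\mu$-norm at most $2\|x\|_\mu$. If $x$ is a unit eigenvector of $T$ with eigenvalue $\sigma$, then (5.20) gives
$$\|(\mathbf H-\sigma I)Vx-x_{K-1}v^*\|\lesssim K^{5/2}\xi_\mu(\sigma+\mu).$$

Let $\mathcal K$ be the span of the projections of $v^*$ onto the eigenspaces of $\mathbf H$. Its dimension is at most $q$. If $\sigma$ violates (5.14), then $(\mathbf H-\sigma I)^{-1}v^*\in\mathcal K$, and for small $\xi_0$,
$$\operatorname{dist}(Vx,\mathcal K)\le CK^{5/2}\xi\le\frac1{4\sqrt K}.$$
If there were more than $q$ such orthonormal eigenvectors, some unit linear combination $x$ of them would satisfy $Vx\perp\mathcal K$. Then $\|Vx\|=\operatorname{dist}(Vx,\mathcal K)\le1/4$, contrary to (5.19). $\square$

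As in [9], repeated roots give a polynomial that is small on the clusters.

**Lemma 5.4.** *Under the hypotheses of Lemma 5.3, there is a polynomial $\varphi$ of degree less than $3^q(q+1)^2$ such that $\varphi(0)=1$ and $\sigma\varphi(\sigma)^2\le16\gamma$ for every eigenvalue $\sigma$ of $T$.*

*Proof.* Apply Lemma 5.3 with $\mu=\gamma$, and with $\mu$ equal to each eigenvalue of $H$ exceeding $8\gamma$. Denote these eigenvalues by $\mu_1<\dots<\mu_r$. In total, at most $q(q+1)$ eigenvalues of $T$ are exceptional.

Let $\sigma>16\gamma$ be a nonexceptional eigenvalue. By (5.14) with $\mu=\gamma$, its distance to $\operatorname{spec}H$ is at most $\sigma/7$. A nearest eigenvalue of $H$ is therefore some $\mu_j$, and $\sigma\le2\mu_j$. By (5.14) with $\mu=\mu_j$,
$$|1-\sigma/\mu_j|\le\sqrt{\gamma/\mu_j}.$$

We form $\varphi$ as a product of factors $1-\sigma/a$. First take one factor for each exceptional eigenvalue $a>16\gamma$, and let $n_0$ be their number. For $j=1,\dots,r$, append $2n_{j-1}+1$ factors with $a=\mu_j$, and set $n_j=3n_{j-1}+1$. The resulting degree is less than $3^q(n_0+\frac12)\le3^q(q+1)^2$.

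All roots exceed $8\gamma$, so $|\varphi|\le1$ on $[0,16\gamma]$. The polynomial vanishes at the remaining exceptional eigenvalues. At a nonexceptional $\sigma>16\gamma$ near $\mu_j$, the first $n_{j-1}$ factors have modulus at most $\mu_j/\gamma$. The factors belonging to $\mu_i$ with $i>j$ have modulus at most $1$. Hence
$$\sigma\varphi(\sigma)^2\le2\mu_j(\mu_j/\gamma)^{2n_{j-1}}(\gamma/\mu_j)^{2n_{j-1}+1}=2\gamma.\qquad\square$$

We can now prove the main result.

**Theorem 5.5.** *Let Assumption 5.1 hold. Suppose that, for every $x$, the matrix $\nabla^2f(x)$ has at most $q$ distinct eigenvalues, and let $K\ge3^q(q+1)^2$. Then, for every $\varepsilon>0$,*
$$k_\varepsilon\le K+CK^{10/3}\,\Delta\,(LM)^{1/3}\varepsilon^{-5/3},$$
*where $\Delta=f_0-\inf f$ and $C$ depends only on $c_1,c_2,c_3,\gamma_2,\bar\rho$. The choice $q=n$ is always admissible.*

*Proof.* Choose $D$ so that $\tau=\tau_1K^{-4}$ in (5.1), where $\tau_1\le\tau_0$ is a small constant. That is,
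$$D=\tfrac12\tau_1^{1/3}K^{-7/3}(LM)^{-1/3}\varepsilon^{5/3}.$$
We claim that every complete cycle whose gradient norms all exceed $\varepsilon$ decreases $f$ by more than $c_1D/2$. Since cycles have at most $K$ steps, the claim gives $k_\varepsilon\le K(1+2\Delta/(c_1D))$, which is the theorem.

Suppose that a cycle violates the claim. Relabel it and apply Lemma 5.2. Define a symmetric matrix $T$ by
$$x^TTx=\sum_{k=0}^{K-1}\ell_k(x)^2,\qquad\ell_k(x)=\frac{\|g_k\|x_k-\|g_{k+1}\|x_{k+1}}{\sqrt{\delta_k}},$$
where now $x=(x_0,\dots,x_{K-1})\in\mathbb R^K$ and $x_K=0$. This matrix is positive definite and tridiagonal, with
$$T_{kk}=\|g_k\|^2\Big(\frac1{\delta_{k-1}}+\frac1{\delta_k}\Big),\qquad b_k=-\frac{\|g_k\|\|g_{k+1}\|}{\delta_k}.$$

Take $H=H_0$, $v_k=g_k/\|g_k\|$ and $\gamma=\varepsilon^2/(16KD)$. Then $\nu=16K\tau\gamma$. We verify the hypotheses of Lemma 5.3 with $\xi=C'K\tau$, for a suitable constant $C'$.

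First, (5.12) follows from (5.2). Next,
$$\|g_k\|(\pi_{k-1}Y_{k-1}-Y_k)=\pi_{k-1}b_{k-1}v_{k-1}+T_{kk}v_k+b_kv_{k+1}+(\pi_{k-1}-1)\frac{\|g_k\|^2}{\delta_{k-1}}v_k.$$
The last term has norm $\lesssim\nu$ by (5.2), so (5.3) gives (5.11). Finally, (5.2) and $\sqrt{\delta_k}/\|g_{k+1}\|\le\gamma^{-1/2}$ give
$$|(\pi_k-1)b_kx_k|\lesssim\nu\frac{\|g_k\||x_k|}{\|g_{k+1}\|}\le\nu\big(|x_{k+1}|+\gamma^{-1/2}|\ell_k(x)|\big).$$
Squaring and summing proves (5.13). For small $\tau_1$, we have $\xi\le\xi_0K^{-3}$. Lemma 5.4 therefore supplies a polynomial $\varphi$ of degree at most $K-1$.

Let $p=(1/\|g_k\|)_{k<K}$, and let $e_0$ be the first coordinate vector. Only the last coordinate of $Tp$ is nonzero. As $T$ is tridiagonal, $p^TT^je_0=0$ for $1\le j\le K-1$. Hence
$$\|g_0\|\,p^T\varphi(T)e_0=1.$$
Also $\|g_0\|x_0=\sum_k\sqrt{\delta_k}\,\ell_k(x)$, so $\|g_0\|^2x_0^2\le D\,x^TTx$. Taking $x=T^{-1}e_0$ gives $\|g_0\|^2e_0^TT^{-1}e_0\le D$. Since $\|p\|^2<K/\varepsilon^2$, we conclude that
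$$1\le\|p\|^2\|g_0\|^2\|\varphi(T)e_0\|^2<\frac K{\varepsilon^2}\,16\gamma\,\|g_0\|^2e_0^TT^{-1}e_0\le\frac{16KD\gamma}{\varepsilon^2}=1.$$
This contradiction proves the claim. $\square$

**Remark 5.6.** The bound depends on $q$ through $K$, but not on $n$. For example, regularized models $\phi(Ax)+\frac\lambda2\|x\|^2$ admit $q=\operatorname{rank}A+1$.

Exact multiplicities are not essential. The proof works for any symmetric $H$ with at most $q$ distinct eigenvalues and $\|H-H_0\|\le\nu$. It therefore suffices that each Hessian spectrum lie within $cK^{-5/3}(LM\varepsilon)^{1/3}$ of $q$ points, for a small constant $c$.

## 6. A WORST-CASE EXAMPLE AND COMPARISONS

Following the usual approach to such examples [3], we prescribe the iterates first and then interpolate an objective.

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $L,M,\Delta>0$ and $0<\varepsilon\le c\min\{L^2/M,(M\Delta^2)^{1/3}\}$. There are $f\in C^\infty(\mathbb R^3)$ and $x_0$ such that $f$ has bounded level sets, $L$-Lipschitz gradient and $M$-Lipschitz Hessian, $f_0-\inf f\le\Delta$, and Algorithm 4.1 with exact line searches satisfies*
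$$k_\varepsilon\ge c\,\Delta\,(LM)^{1/3}\varepsilon^{-5/3}.$$
*This holds for all $K\in\{2,3,\dots,\infty\}$, all $c_1<1/2$, all $\chi_k\le0$ and all values of the other parameters. The steps counted in this bound satisfy (1.2), (1.3) and (3.2).*

*Proof.* Let $h$ be large, and put
$$a=\frac{h+3}{h+1},\qquad b=\sqrt{2a-1-1/h},\qquad\Sigma=\operatorname{diag}(1,-1,-1).$$

*The gradients.* Prescribe
$$g_0=(-1,b,h^{-1/2}),\qquad g_1=(-a,0,-ah^{1/2}),\qquad g_{k+2}=\Sigma g_k.$$
Direct calculation gives
$$\|g_0\|^2=\|g_2\|^2=g_2^Tg_1=2a,\quad g_1^Tg_0=0,\quad\|g_1\|^2=a(h+3),\quad g_2^Tg_0=-\frac4{h+1}.$$
Starting from $d_0=-g_0$, we obtain $\beta_0^{HS}=(h+3)/2$ and
$$d_1=\frac{h+3}2\,\bar d,\qquad\bar d=\Big(a,\,-b,\,h^{-1/2}\,\frac{h-1}{h+1}\Big).$$
Furthermore, $g_2^Td_1=0$ and $\beta_1^{HS}=0$. Thus $d_2=-g_2$, and the pattern repeats under $\Sigma$.

*The points.* Put $r_0=a+1/h$ and $r_1=(a-1/h)(h+1)/(h-1)$. Both are $1+O(1/h)$. Define
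$$x_0=\big(0,\ b(r_0+r_1)/2,\ h^{-3/2}\big),\qquad x_1=x_0+r_0d_0,\qquad x_2=x_1+r_1\bar d.$$
Then $x_2=\Sigma x_0+(l,0,0)$, where $l=r_0+ar_1$. Continue by $x_{k+2}=\Sigma x_k+(l,0,0)$. The first coordinate increases by $1+O(1/h)$ at each step.

*The objective.* With superscripts denoting coordinates, let
$$F(x)=-\bar a\,x^{(1)}+\tfrac12(x^{(2)})^2+\tfrac h2(x^{(3)})^2,\qquad p_k=g_k-\nabla F(x_k).$$
Define numbers $e_k$ by $e_0=0$ and $e_{k+1}=e_k+\frac12(p_k+p_{k+1})^Ts_k$.

For $\bar a=1$, both $p_k$ and $e_2$ are $O(1/h)$. The number $e_2$ is affine in $\bar a$ with slope $l$, so we can choose $\bar a=1+O(1/h)$ to make $e_2=0$. Since $p_{k+2}=\Sigma p_k$ and $s_{k+2}=\Sigma s_k$, both $p_k$ and $e_k$ are then $O(1/h)$ uniformly in $k$.

Fix a smooth function $\Phi$ that equals $1$ near the origin and is supported in the ball of radius $1/4$. Fix a smooth convex function $\Psi$ with $\Psi=0$ on $(-\infty,0]$ and $\Psi'=2$ on $[1,\infty)$. For an integer $J\ge\sqrt h$, define
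$$\hat f(x)=F(x)+\sum_{k=0}^J\Phi(x-x_k)\big(e_k+p_k^T(x-x_k)\big)+\sqrt h\,\Psi\Big(\frac{x^{(1)}-x_J^{(1)}-1}{\sqrt h}\Big).$$
The terms in the sum have disjoint supports. For large $h$, the function $\hat f$ is coercive and its gradient is $2h$-Lipschitz. Its Hessian is $(C_1/h)$-Lipschitz and $\hat f(x_0)-\inf\hat f\le C_2J$, with absolute constants $C_1,C_2$.

*The iteration.* We have $\nabla\hat f(x_k)=g_k$ for $k\le J$. The trapezoidal rule is exact for the gradient of $F$, so the definition of $e_k$ gives
$$\hat f(x_{k+1})-\hat f(x_k)=\tfrac12(g_k+g_{k+1})^Ts_k=\tfrac12g_k^Ts_k\qquad(k<J).$$
Thus (1.2), (1.3) and (3.2) hold, and $\theta_k=0$. By Lemma 3.1, $\beta_k=\beta_k^{HS}\ge0$, so the truncation changes nothing. Neither does Step 5, because $g_k^Td_k=-\|g_k\|^2$ and cycles have length two.

Along each search line, $F$ has curvature $1+O(1/h)$. The sum contributes $O(1/h)$ and the last term is convex. Each prescribed step is therefore the unique minimizer on its line. The algorithm visits $x_0,\dots,x_J$, where all gradient norms exceed $1$.

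*Scaling.* Take
$$f(x)=\varepsilon r\hat f(x/r),\qquad r=\frac{2h\varepsilon}L,\qquad h=\Big(\frac{C_1L^2}{4M\varepsilon}\Big)^{1/3},\qquad J=\Big\lfloor\frac{\Delta}{C_2\varepsilon r}\Big\rfloor,$$
with starting point $rx_0$. The hypothesis on $\varepsilon$ ensures that $h$ is large and $J\ge\sqrt h$. The Lipschitz constants are at most $L$ and $M$, and the initial gap is at most $\Delta$.

Scaling preserves exact searches, the values $\beta_k^{HS}$ and the identities $\theta_k=0$. Hence $k_\varepsilon>J$. Finally, $\varepsilon r$ is an absolute constant times $\varepsilon^{5/3}(LM)^{-1/3}$, which proves the bound. $\square$

Adding a separable quadratic in further variables extends the example to every $n\ge3$.

**Remark 6.2.** The proofs use (2.1) only through (3.1). Theorems 5.5 and 6.1 therefore also hold for $\beta_k^{HS}$, $\beta_k^{HZ}$ and $\beta_k^{DL}$ with fixed $t$, in which case $C$ may depend on $t$.

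They also remain true if Powell's restart test $|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|^2$ [18] is added. By the orthogonality estimate in Lemma 5.2, this test is inactive in the cycles considered there. In the example it acts only when $\beta_k=0$.

The exponent $5/3$ is smaller than the dimension-free optimum $7/4$. There is no conflict with [20], whose examples have unbounded dimension. In fixed dimension, methods that store matrices have still smaller exponents: $13/8$ for a quasi-Newton method [11] and $3/2$ for cubic regularization with finite differences [4]. Algorithm 4.1 stores only a fixed number of vectors. Our bounds count iterations, each of which includes a line search.

## 7. CONCLUSION

With a descent safeguard, the convergence theorem of [1] holds for arbitrary secant parameters. Under Assumption 5.1, in each fixed dimension $n\ge3$ and for each fixed period $K\ge3^n(n+1)^2$, the worst-case number of iterations has exact order $\Delta(LM)^{1/3}\varepsilon^{-5/3}$ as $\varepsilon\to0$. The required period, and hence the constant, grows exponentially with the number of distinct Hessian eigenvalues. We do not know whether this growth is necessary, or what the exact order is for the classical period $K=n$.
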